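# The Minimax Regret of Submodular Bandits, with Hierarchical Learning for Mobile Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile crowdsourcing platform must learn whom to request for each task from a limited number of quality assessments. We study this problem when the performance of a team is an arbitrary monotone submodular function and only the result of the whole team can be assessed. This is bandit submodular maximization, where the known $(1-1/e)$-regret bounds with polynomial dependence on the problem size have grown like $T^{2/3}$ since 2008. For $W$ workers, teams of size $m$ and a benchmark of description length $L$, we show that the minimax regret is

$$\min\{T,\ (WL)^{1/3}T^{2/3},\ Wm^2L\}$$

up to logarithmic factors. We also determine it for every assessment budget. In particular, the regret stops growing with the horizon $T$. The upper bound holds against adaptive environments. For benchmarks built from the workers' local contexts, it is attained in polynomial time, with one scalar sent per worker and task. The matching lower bounds hold for $\log^3(WT)\lesssim m\lesssim\sqrt W$, both without contexts against an adaptive environment and with contexts under i.i.d. data.

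## I. Introduction

In mobile crowdsourcing, a platform (MCSP) receives a stream of tasks and requests a few mobile workers for each one. How useful a worker is depends on the task and on the worker's situation, and it has to be learned from costly quality assessments. Klos, Tekin, van der Schaar and Klein [1] proposed a hierarchical solution. A local controller (LC) on each device keeps the worker's context and reports one number, and the MCSP selects workers from these reports. Their algorithm has sublinear regret and uses sublinearly many assessments.

That solution needs the qualities of the replies to add up, and it needs each reply to be assessable on its own. Many tasks have neither property. A second photograph of the same building adds less than the first, and a task owner often rates only the combined result. The natural model is then a monotone submodular team performance with a single observation per team.

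In this model, the usual benchmark is a fraction $1-1/e$ of the optimum. No larger constant is attainable with polynomially many evaluations, even offline and without noise [3]. Streeter and Golovin [4] obtained regret of order $T^{2/3}$ against this benchmark. Whether the exponent is necessary, or whether $\sqrt T$ is possible with polynomial dependence on $W$ and $m$, has been a recurring question [5]–[11].

We answer it by determining the minimax regret. Our contributions are the following.

1. We give an algorithm with regret $\tilde O(\min\{(WL)^{1/3}T^{2/3},Wm^2L\})$. Without contexts, it runs in polynomial time and its regret is
$$\tilde O\big(\min\{(Wm)^{1/3}T^{2/3},\,Wm^3\}\big)\le\tilde O\big(m\sqrt{WT}\big).$$
2. We prove matching lower bounds. The $T^{2/3}$ growth is unavoidable between $T\approx WL$ and $T\approx Wm^3L$, regardless of computing power.
3. We determine the optimal trade-off between regret and the number of assessments.
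4. We show that the architecture of [1] suffices to attain the upper bound for benchmarks built from local contexts.

The horizon-free bound uses the classical fact that the greedy ratio $1-(1-1/m)^m$ exceeds $1-1/e$ by order $1/m$ [2]. Our algorithm pays for exploration and estimation with a fraction of the optimum, and this margin can absorb the payment. The lower bounds show that no algorithm can leave the $T^{2/3}$ regime earlier, up to logarithmic factors.

Sec. II reviews related work, and Sec. III gives the system model. Sec. IV presents the algorithm, Sec. V states its guarantees and the lower bounds, and Sec. VI concludes. The proofs are in the appendices.

## II. Related Work

**Table I.** Bounds on the $(1-1/e)$-regret with team-level feedback and no contexts, omitting logarithms.

| Work | Environment | Functions | Upper bound |
|---|---|---|---|
| [4] | adversarial | monotone submodular | $mW^{1/3}T^{2/3}$ |
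| [6] | stochastic | monotone submodular | $m^{4/3}W^{1/3}T^{2/3}$ |
| [7] | stochastic | monotone submodular | $m^{2/3}W^{1/3}T^{2/3}$ |
| [10] | adversarial | sum-max only | $\sqrt{mWT}$ |
| This work | adversarial, adaptive | monotone submodular | $\min\{(mW)^{1/3}T^{2/3},Wm^3\}$ |

The model of [1] was extended to submodular rewards in [12] and to adaptive context partitions in [13]. Both works observe an outcome for each selected arm. We observe at most one number per team.

With team-level feedback, $T^{2/3}$ bounds were also obtained for other greedy procedures [5] and for partition matroids [8]. For realizable contextual problems, Foster and Rakhlin [9] obtain $\sqrt T$ against half of the optimum and $T^{2/3}$ against the fraction $1-1/e$. They allow matroid constraints, whereas we treat the cardinality constraint of [1].

Lower bounds of order $T^{2/3}$ are known for bandit Blackwell games [5] and for the regret against an approximate greedy solution [11]. They do not imply a lower bound on the $(1-1/e)$-regret, whose benchmark is weaker. To our knowledge, Theorem 2 is the first $T^{2/3}$ lower bound for this benchmark.

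We use several known ideas. Drawing a team from a single distribution and weighting marginal gains geometrically is due to Ross et al. [14], and is related to non-oblivious local search [15]. Estimating all marginal gains from one team value follows [10]. The weight update combines sleeping experts [16] with optimistically biased estimates [17].

In the lower bounds, the function $F$ below is a variant of the classical hidden-optimum construction [3]. Noise shared by all arms appears in [18], and Lemma 7 is a form of the leftover hash lemma [19]. The main new ingredient is the function $H$. It puts an uninformed learner below $1-1/e$ and reveals information only to teams that perform poorly.

## III. System Model

### A. Mobile Crowdsourcing Platform

There is a set $\mathcal W$ of $W\ge2$ workers, and each task can pay for $m\le W$ of them. Task $t=1,\dots,T$ comes with a context $z_t$, which collects the task context, the set of available workers and their personal contexts.

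The MCSP selects a team $S_t\subseteq\mathcal W$ with $|S_t|\le m$ and decides whether to assess its result. The expected number of assessments must not exceed a budget $B\in[1,T]$. The case $B=T$ is the usual bandit problem.

### B. Context-Specific Team Performance

The performance on task $t$ is an unknown function $f_t:2^{\mathcal W}\to[0,1]$ with $f_t(\emptyset)=0$. It is monotone and submodular: the gain

$$f_t(i\mid S):=f_t(S\cup\{i\})-f_t(S)$$

is nonnegative and nonincreasing in $S$. Unavailable workers have zero gain, and requests to them are dropped. An assessment returns $Y_t\in[0,1]$ with conditional mean $f_t(S_t)$.

The environment may choose $(z_t,f_t)$ from the entire past, including past assessments. It does not see the MCSP's random choices for task $t$.

### C. Problem Formulation

The benchmark is built from a finite set $\mathcal R$ of *rules*. The context $z_t$ determines a nonempty set $\mathcal R_t$ of active rules. Each active rule $r$ names a set $A_t(r)$ of exactly $s$ workers, where $1\le s\le m$ is fixed.

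A *plan* is a set $\mathcal O$ of at most $K$ rules. Its team for task $t$ is

$$O_t=\bigcup_{r\in\mathcal O\cap\mathcal R_t}A_t(r).$$

The plan is *feasible* if $s|\mathcal O\cap\mathcal R_t|\le m$ for all $t\le T$. We call $L:=K\log(2|\mathcal R|)$ the description length. Three cases are of interest.

- **Fixed teams.** Each worker is a rule that is always active, with $s=1$ and $K=m$. This is the classical problem, with $L=m\log(2W)$.
- **Local rules.** The joint personal and task context space of each worker is split into $N$ cells. Rule $(i,q)$ names worker $i$. It is active when $i$ is available and its context lies in cell $q$.
- **Policy classes.** The rules are the members of a finite class $\Pi$ of maps from contexts to teams, padded to size $s=m$. Here $K=1$ and $L=\log(2|\Pi|)$. The class may contain a centralized oracle.

Let $\mu:=1-1/e$. The regret is

$$\mathrm{Reg}(T):=\mu\max_{\mathcal O\text{ feasible}}\sum_{t=1}^Tf_t(O_t)-\sum_{t=1}^Tf_t(S_t).$$

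We write $R^*(T,B)$ for the infimum over algorithms of the supremum over environments of $\mathbb E[\mathrm{Reg}(T)]$.

## IV. A Hierarchical Online Learning Algorithm for Team Selection

We call the algorithm *Hierarchical Team Learning* (HTL). It keeps one weight per rule and turns the active weights into a distribution over workers. For exploitation, it draws $m$ workers independently. For exploration, it draws a random number of workers and has their result assessed.

The parameters are a mixing rate $\kappa$ and an exploration rate $\rho$. Set

$$\eta:=\frac{\kappa}{180\,W\log(em)},\qquad\omega_j:=(1-1/m)^{m-j}.$$

All weights start at $w(r)=1$.

**Algorithm 1: HTL at the LC of worker $i$ (local rules).** For each task at which $i$ is available:

1. Observe the local context and find its cell $q$.
2. Send $w(i,q)$ to the MCSP.
3. If the MCSP returns a factor, multiply $w(i,q)$ by it.

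**Algorithm 2: HTL at the MCSP.** For each task $t$:

1. Normalize the active weights to a distribution $\bar w_t$ on $\mathcal R_t$. Compute
$$\bar p_t(i)=\frac1s\sum_{r:\,i\in A_t(r)}\bar w_t(r),\qquad p_t(i)=(1-\kappa)\bar p_t(i)+\frac\kappa W.$$
2. *Exploitation, with probability $1-\rho$.* Request the workers that appear in $m$ independent draws from $p_t$.
3. *Exploration, with probability $\rho$.* Choose $j$ uniformly from $\{1,\dots,m\}$. Request the workers that appear in $j$ independent draws from $p_t$, and obtain $Y_t$. If worker $i$ was drawn $n_i$ times, set
$$X_t(r)=\omega_jY_t\sum_{i\in A_t(r)}\Big(\frac{n_i}{j\,p_t(i)}-1\Big),\qquad Z_t=\sum_{r\in\mathcal R_t}\frac{\bar w_t(r)}{1-\eta X_t(r)}.$$
Multiply the weight of each active rule by $1/\big(Z_t(1-\eta X_t(r))\big)$.

In exploitation phases, we define $X_t(r)=0$ and $Z_t=1$. For a general policy class, the MCSP stores the weights itself.

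## V. Theoretical Analysis

### A. Upper Bound on Regret

Let $\mu_m:=1-(1-1/m)^m$. Since $(1-1/m)^m\le e^{-1-1/(2m)}$, we have

$$\mu_m\ge\mu+\frac1{8m}.\tag{1}$$

**Theorem 1 (Performance of HTL).** *Let $1/(40m)\le\kappa\le1/4$, $0<\rho\le1$ and $0<\delta<1$. In every environment, with probability at least $1-\delta$, the following holds for all $T$ and all plans that are feasible up to $T$:*

$$\sum_{t=1}^Tf_t(S_t)\ge(\mu_m-\rho-4\kappa)\sum_{t=1}^Tf_t(O_t)-\frac{541\,WK\log(em)\log(3|\mathcal R|/\delta)}{\rho\kappa}.$$

The proof is in Appendix A. For $\rho=\kappa=1/(40m)$, the coefficient is at least $\mu$ by (1). The regret is then $\tilde O(Wm^2L)$ at all times, and the algorithm does not need to know $T$.

For general horizons and budgets, define

$$\Gamma(T,B):=\min\Big\{T,\ \max\big\{(WL)^{1/3}T^{2/3},\,T\sqrt{WL/B}\big\},\ WL\max\{m^2,\,mT/B\}\Big\}.$$

For $B=T$, this is $\min\{T,(WL)^{1/3}T^{2/3},Wm^2L\}$.

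**Corollary 1.** *There is an absolute constant $C$ such that $R^*(T,B)\le C\log(em)\,\Gamma(T,B)$. HTL attains this bound.*

The proof is in Appendix B.

As an example, suppose that $f_t=\theta(c_t,\cdot)$ for a task context $c_t\in[0,1]^d$, and that $|\theta(c,S)-\theta(c',S)|\le\|c-c'\|_\infty^\alpha$. Use $n^d$ equal cells. The plan that takes the best team at the center of each cell has $K=mn^d$ and loses at most $2n^{-\alpha}$ per task. Choose $n=\lceil(T/(Wm))^{1/(3\alpha+d)}\rceil$. For fixed $d$ and $T\ge Wm$, the regret against $\mu$ times the centralized oracle is then

$$\tilde O\Big((Wm)^{\frac{\alpha}{3\alpha+d}}\,T^{\frac{2\alpha+d}{3\alpha+d}}\Big).$$

This is the exponent of [1], obtained without additivity or individual assessments.

### B. Lower Bound on Regret

**Theorem 2 (Matching lower bounds).** *There are absolute constants $c,C>0$ with the following property. Let $W\ge100m^2$, $m\ge C\log^3(WT)$ and $1\le B\le T$. Even if assessments return $f_t(S_t)$ exactly:*

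*(a) For fixed teams, $R^*(T,B)\ge c\,\Gamma(T,B)/\log^8(WT)$.*

*(b) For every $L\ge Cm\log(WT)$, there is a policy class $\Pi$ with $\log(2|\Pi|)\le L$ such that every algorithm satisfies*

$$\mathbb E\sum_{t=1}^T\big(\mu f_t(\pi(z_t))-f_t(S_t)\big)\ge c\,\Gamma(T,B)/\log^3(WT)$$

*for some i.i.d. sequence $(z_t,f_t)$ and some fixed $\pi\in\Pi$.*

The proof is in Appendix C. In the hard instances, an uninformed team misses the benchmark by order $\gamma$, and an uninformed team of nearly full size reveals nothing. To learn, the MCSP must assess about $WL/\gamma^2$ undersized teams, each at a constant cost. Balancing this cost against $\gamma T$ gives the exponent $2/3$. The construction works down to $\gamma\approx1/m$.

### C. Storage and Communication Requirements

With local rules, each LC stores $N$ numbers. It sends one scalar per task and receives one factor per exploration phase. The MCSP needs $O(W+m\log W)$ arithmetic operations per task. Contexts are never transmitted, although this is not a formal privacy guarantee. For a general policy class, the computation is centralized and grows linearly with $|\Pi|$.

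### D. Quality Assessment Requirements

HTL uses $\rho T$ assessments in expectation. For $WL\le T\le Wm^3L$, it attains its best regret bound with $O((WL)^{1/3}T^{2/3})$ assessments. For larger $T$, it needs $O(T/m)$. Under the conditions of Theorem 2, both counts are necessary for optimal regret, up to logarithmic factors.

## VI. Conclusion

We determined the minimax $(1-1/e)$-regret of team selection with diminishing returns, up to logarithmic factors, as a function of the horizon and the assessment budget. With unrestricted assessments, it grows linearly, then like $T^{2/3}$, and then not at all.

The upper bound has no restriction on the parameters, while tightness is proved under the conditions of Theorem 2. Part (a) of that theorem uses an adaptive environment, and part (b) uses contexts. For fixed teams in an oblivious or i.i.d. environment, our upper bound applies, but we do not know whether it is tight.

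## Appendix A: Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given the past and $(z_t,f_t)$. In the first two lemmas we drop the index $t$.

Let $I_1,I_2,\dots$ be independent draws from $p$. Define

$$S^j=\{I_1,\dots,I_j\},\qquad\phi_j=\mathbb Ef(S^j),\qquad g_j(i)=\mathbb Ef(i\mid S^{j-1}).$$

Then $d_j:=\phi_j-\phi_{j-1}=\langle p,g_j\rangle\ge0$. By symmetry of the draws, $\mathbb E[f(S^j)n_i]=jp(i)(\phi_{j-1}+g_j(i))$. Hence

$$\mathbb E_tX(r)=\frac\rho m\sum_{j=1}^m\omega_j\sum_{i\in A(r)}\big(g_j(i)-d_j\big).\tag{2}$$

Moreover, $|X(r)|\le W/\kappa$, so $|\eta X(r)|\le1/2$.

**Lemma 1 (Drift of a plan).** *Every feasible plan satisfies*

$$\sum_{r\in\mathcal O\cap\mathcal R_t}\mathbb E_tX(r)\ge\rho\big(\mu_mf(O)-\phi_m\big).$$

*Proof.* Monotonicity and submodularity give $\sum_{i\in O}g_j(i)\ge f(O)-\phi_{j-1}$. The active rules of the plan name at most $m$ workers, counted with multiplicity. By (2), the left side is therefore at least

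$$\rho\sum_{j=1}^m\frac{\omega_j}m\big(f(O)-\phi_{j-1}-md_j\big)=\rho\sum_{j=1}^m\Big(\frac{\omega_j}mf(O)-\omega_j\phi_j+\omega_{j-1}\phi_{j-1}\Big).$$

The sum telescopes, and $\sum_j\omega_j/m=\mu_m$. ∎

**Lemma 2 (Bound on the normalizer).** $\mathbb E_tZ\le1+3\eta\rho\kappa\frac sm\phi_m$.

*Proof.* Write $\mathbb E_r$ for the average over $r\sim\bar w$. Since $1/(1-x)\le1+x+2x^2$ for $x\le1/2$,

$$Z\le1+\eta\,\mathbb E_rX(r)+2\eta^2\,\mathbb E_rX(r)^2.$$

We have $\Pr_r(i\in A(r))=s\bar p(i)$ and $\bar p\le(1+2\kappa)p\le2p$. By (2),

$$\mathbb E_t\mathbb E_rX(r)\le2\kappa\frac{\rho s}m\sum_jd_j=2\kappa\frac{\rho s}m\phi_m.\tag{3}$$

For the second moment, fix $A=A(r)$ and put $x(i)=\mathbf 1_A(i)/p(i)-s$, so that $\mathbb Ex(I_1)=0$. In an exploration phase with $j$ draws, $X(r)=\omega_jY\frac1j\sum_{l\le j}x(I_l)$. Since $Y^2\le Y$, its second moment is at most

$$\frac1j\mathbb E\big[f(S^j)x(I_j)^2\big]+\frac{j-1}j\mathbb E\big[f(S^j)x(I_{j-1})x(I_j)\big].\tag{4}$$

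*First term.* With probability at least $1-e^{-\kappa m}\ge1/41$, one of $m$ draws comes from the uniform part of $p$. Hence $\sum_if(\{i\})\le41W\phi_m$. Using $x(i)^2\le\mathbf 1_A(i)/p(i)^2+s^2$, we get

$$\mathbb E_r\mathbb E\big[f(S^j)x(I_j)^2\big]\le2s\sum_i\big(\phi_m+f(\{i\})\big)+s^2\phi_m\le85sW\phi_m.$$

*Second term.* For $j\ge2$, let

$$c(i,i')=\mathbb E\big[f(i\mid S^{j-2})-f(i\mid S^{j-2}\cup\{i'\})\big].$$

This function is symmetric and nonnegative. Since $x$ is centered, terms that depend on at most one of $I_{j-1},I_j$ vanish. Thus

$$\begin{aligned}\mathbb E\big[f(S^j)x(I_{j-1})x(I_j)\big]&=-\sum_{i,i'}\big(\mathbf 1_A(i)-sp(i)\big)\big(\mathbf 1_A(i')-sp(i')\big)c(i,i')\\&\le2s\sum_{i\in A}\sum_{i'}p(i')c(i,i')=2s\sum_{i\in A}\big(g_{j-1}(i)-g_j(i)\big).\end{aligned}$$

The last expression is nonnegative. Summed over $j$ and averaged over $r$, it is at most $2s^2\langle\bar p,g_1\rangle\le4sW\phi_m$.

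Summing (4) over $j$ now gives

$$\mathbb E_t\mathbb E_rX(r)^2\le90\,W\log(em)\frac{\rho s}m\phi_m.$$

Together with (3) and the value of $\eta$, this proves the lemma. ∎

*Proof of Theorem 1.* The update preserves the total weight, so no weight exceeds $|\mathcal R|$. Let $\sum^r$ denote the sum over the tasks $t\le T$ at which $r$ is active. Then

$$-\sum\nolimits^r\log(1-\eta X_t(r))\le\log|\mathcal R|+\sum\nolimits^r\log Z_t.$$

Over these tasks, the products of $(1-\eta X_t(r))e^{\eta\mathbb E_tX_t(r)}$ and of $Z_t/\mathbb E_tZ_t$ are nonnegative supermartingales. We apply Ville's inequality to both, for every $r$. With probability at least $1-2\delta/3$, for all $r$ and $T$,

$$\eta\sum\nolimits^r\mathbb E_tX_t(r)\le3\log(3|\mathcal R|/\delta)+\sum\nolimits^r\log\mathbb E_tZ_t.$$

Sum this over the rules of a feasible plan, of which at most $m/s$ are active at any task. With $\Phi=\sum_{t\le T}\phi_{t,m}$, Lemmas 1 and 2 yield

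$$(1+3\kappa)\Phi\ge\mu_m\sum_tf_t(O_t)-\frac{3K\log(3|\mathcal R|/\delta)}{\eta\rho}.\tag{5}$$

Finally, $\mathbb E_tf_t(S_t)\ge(1-\rho)\phi_{t,m}$ and $\mathbb E_te^{-\kappa f_t(S_t)}\le e^{-\kappa(1-\kappa)\mathbb E_tf_t(S_t)}$. By Ville's inequality again, with probability at least $1-\delta/3$, for all $T$,

$$\sum_tf_t(S_t)\ge(1-\kappa)(1-\rho)\Phi-\frac{\log(3/\delta)}\kappa.$$

Combining this with (5) proves the theorem. ∎

## Appendix B: Proof of Corollary 1

Let

$$V(\gamma)=WL\max\{\gamma^{-2},\,T/(\gamma B)\}.$$

This function is decreasing, and $V(\gamma)=\gamma T$ at $\gamma_1=\max\{(WL/T)^{1/3},(WL/B)^{1/2}\}$. Let $\gamma_*$ be the point of $[1/m,1]$ nearest to $\gamma_1$. Then

$$\Gamma(T,B)=\min\{T,\gamma_1T,V(1/m)\}=\min\{\gamma_*T,V(\gamma_*)\}.\tag{6}$$

Run HTL with $\kappa=\gamma_*/40$ and $\rho=\min\{\kappa,B/T\}$, which respects the budget. If $\gamma_1\ge1$, then $\Gamma=T$ and there is nothing to prove. Otherwise $\Gamma=V(\gamma_*)$. Integrating Theorem 1 over $\delta$ and using (1) gives

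$$\mathbb E[\mathrm{Reg}(T)]\le\tfrac18(\gamma_*-1/m)T+O\big(\log(em)V(\gamma_*)\big).$$

The first term vanishes if $\gamma_*=1/m$. Otherwise it is at most $\gamma_1T=V(\gamma_*)$. ∎

## Appendix C: Proof of Theorem 2

Throughout, let

$$\ell=\lceil20\log(WT)\rceil,\quad b=6\ell,\quad\sigma=\tfrac1{50},\quad\gamma=\min\Big\{\tfrac15,\max\Big\{\gamma_*,\tfrac{1000b}m\Big\}\Big\}.$$

For a large enough constant $C$ in the theorem, we have $b/m\le\gamma/1000$. Also, $\gamma_*/5\le\gamma\le6000\ell\gamma_*$. By (6),

$$\min\{\gamma T,V(\gamma)\}\ge\Gamma(T,B)/(6000\ell)^2.\tag{7}$$

### 1. The hard functions

Let $\beta=1-1/(m-b)$. For integers $y\ge0$, put $\psi(y)=\beta^y$ if $y\le b$, and $\psi(y)=\beta^b(m-y)_+/(m-b)$ otherwise. For $O\subseteq\mathcal W$, define

$$F_O(S)=1-\beta^{|S\setminus O|}\,\psi(|S\cap O|).$$

Next, let $c_1=\frac25-\frac35\sigma$, and define on $[0,1]^2$

$$h(a,y)=y+\tfrac35a\big(1-(y-\sigma)_+\big)+\tfrac35(\sigma-y)_+\min\{a,\tfrac23\}+c_1\int_0^a(1-x/\sigma)_+\,dx.$$

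For $O\subseteq G\subseteq\mathcal W$, let

$$H_G(S)=h\Big(\min\Big\{\tfrac{|S\setminus G|}m,1\Big\},\ \min\Big\{\tfrac{|S\cap G|}m,1\Big\}\Big),\qquad u_{O,G}=(1-\gamma)F_O+\gamma H_G.$$

A team $S$ is *small* if $|S|<0.7m$. It is *blind* if $|S\cap O|\le b$ and $|S\cap G|\le\sigma m$. With $h_0=\frac25\sigma+\frac12c_1\sigma\le0.012$, define the *ideal value* of a team by

$$u^\circ_G(S)=(1-\gamma)(1-\beta^{|S|})+\gamma\cdot\begin{cases}H_G(S)&\text{if $S$ is small},\\[2pt]\frac35|S|/m+h_0&\text{otherwise}.\end{cases}$$

**Lemma 3 (Properties of the hard functions).** *The function $u=u_{O,G}$ is monotone and submodular, with $u(\emptyset)=0$ and $u\le1.02$. For $|S|\le m$:*

1. *$u(S)\ge|S\cap O|/m$.*
2. *If $|S\cap O|\le b$, then $u(S)\le\mu+\gamma/2$.*
3. *If $S$ is blind, then $u(S)=u_G^\circ(S)\le\mu-\gamma/60$. If it is also small, then $u(S)\le\mu-1/10$.*
4. *For $S\ne\emptyset$, adding a worker $i$ to $G$ changes $\log u_G^\circ(S)$ by at most $100\gamma/m$. There is no change unless $S$ is small and contains $i$.*

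*Proof.* The sequence $\psi$ is nonnegative, nonincreasing and convex. Hence the gains of $F_O$ are nonnegative and nonincreasing in both $|S\setminus O|$ and $|S\cap O|$.

The function $h$ is continuous and piecewise smooth, with

$$\partial_yh=\begin{cases}1-\frac35\min\{a,\frac23\},&y<\sigma,\\1-\frac35a,&y>\sigma,\end{cases}$$

$$\partial_ah=\tfrac35\big(1-(y-\sigma)_+\big)+\tfrac35(\sigma-y)_+\mathbf 1\{a<\tfrac23\}+c_1(1-a/\sigma)_+.$$

Both derivatives lie in $[0,1]$ and are nonincreasing in both variables. Capping the arguments at 1 preserves these properties. So $H_G$ is monotone and submodular, and $h\le h(1,1)\le1.02$.

Item 1 follows from $\psi(y)\le1-y/m$ for $y\le m$ and from $h(a,y)\ge y$.

Let $x=|S|/m$. If $|S\cap O|\le b$, then

$$F_O(S)=1-\beta^{|S|}\le1-e^{-x(1+4b/m)}\le1-e^{-x}+0.002\gamma.\tag{8}$$

With $h\le1.02$, this gives item 2.

For $y\le\sigma$, we have $h(a,y)\le\frac35(a+y)+h_0$, with equality if $a\ge2/3$. A blind team that is not small has $a\ge0.68$. Hence $u=u_G^\circ$ on blind teams, and by (8),

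$$u(S)\le(1-\gamma)(1-e^{-x})+\gamma(0.6x+0.014).$$

Evaluating at $x=1$ and $x=0.7$ gives item 3.

For item 4, adding $i\in S$ to $G$ moves $(a,y)$ by $(-1/m,1/m)$ along the line $a+y=x$. On this line, $|\partial_yh-\partial_ah|\le x/\sigma$. For $x\ge\sigma$, this holds because both derivatives lie in $[0,1]$. For $x<\sigma$, both lie in $[1-x/\sigma,1]$. So $u_G^\circ(S)$ changes by at most $50\gamma x/m$. Finally, $u_G^\circ(S)\ge\frac45x(1-\beta^m)\ge x/2$. ∎

### 2. From blind teams to regret

Both constructions use an integer $P\ge1$, chosen below, and

$$v=\min\Big\{1,\ \frac P{250}\max\Big\{\frac1{\gamma T},\frac1B\Big\}\Big\}.$$

Draw independent multipliers $\xi_t$. With probability $1-v$, let $\xi_t=0$. Otherwise, let $\xi_t=\exp(\zeta_t/\sqrt\ell-2)$ for a standard Gaussian $\zeta_t$, clipped to $[e^{-3},e^{-1}]$. Then $\bar\xi:=\mathbb E\xi_t\in[e^{-3}v,v]$.

A task is either *on*, with $f_t=\xi_tu_{O_t,G_t}$, or *off*, with $f_t=0$. A *probe* is an assessed task that is on and has $\xi_t>0$ and a nonempty small team. Let $\tau$ be the time of the $P$-th probe, or $T$ if there is none. Put $\Delta_t=\mu\xi_t-f_t(S_t)$ for tasks that are on, and $\Delta_t=0$ otherwise.

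**Lemma 4 (Cost of staying blind).** *Suppose that, with probability at least $1-(WT)^{-5}$, both of the following hold:*

- *Every task $t\le\tau$ is on and has a blind team.*
- *Every task $t>\tau$ is off or satisfies $|S_t\cap O_t|\le b$.*

*Then $\mathbb E\sum_t\Delta_t\ge\bar\xi\gamma T/100$.*

*Proof.* On the stated event, Lemma 3 gives $\Delta_t\ge\gamma\xi_t/60$ for $t\le\tau$, with an additional $1/250$ at each probe. For $t>\tau$, it gives $\Delta_t\ge-\gamma\xi_t/2$. Hence

$$\sum_t\Delta_t\ge\frac\gamma{60}\sum_t\xi_t-\gamma\sum_{t>\tau}\xi_t+\frac P{250}\mathbf 1\{\tau<T\}.$$

Outside the event, this inequality fails by at most $3T$. Let $q=\Pr(\tau<T)$. Since $\xi_t$ is independent of $\{t>\tau\}$,

$$\mathbb E\sum_t\Delta_t\ge\bar\xi\gamma T\Big(\frac1{60}-q\Big)+\frac{Pq}{250}-3T(WT)^{-5}.$$

The expected number of probes is at most $vB$, so $q\le vB/P$. By the choice of $v$, either $v\gamma T\le P/250$ or $q\le1/250$. In both cases, the first two terms sum to at least $0.012\,\bar\xi\gamma T$. The last term is smaller than $0.002\,\bar\xi\gamma T$, because $v\ge1/(250T)$, $\gamma\ge1/W$ and $W\ge100$. ∎

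By (7), for every $\lambda\ge1$ and an absolute constant $c'>0$,

$$P\ge\frac{WL}{\lambda\gamma^2}\quad\Longrightarrow\quad\bar\xi\gamma T\ge\frac{c'\,\Gamma(T,B)}{\lambda\ell^2}.\tag{9}$$

To verify the condition of Lemma 4, we use an *ideal game*. It ends at time $\tau$, all its tasks are on, $\xi_t$ is not clipped, and assessments return $\xi_tu^\circ_{G_t}(S_t)$. With shared randomness, the real and ideal games agree until a team is not blind, a task is off, or clipping occurs. Clipping has probability at most $2Te^{-\ell/2}$.

In the ideal game, only probes carry information about $G_t$. At a probe, $\sqrt\ell\log Y_t$ is Gaussian with variance 1. By Lemma 3, changing the membership in $G_t$ of one worker of $S_t$ shifts its mean by at most $\sqrt\chi$, where

$$\chi:=10^4\gamma^2\ell/m^2\le1.$$

### 3. Proof of part (a)

Let

$$n_0=\Big\lfloor\frac1{8\chi\ell^4}\Big\rfloor,\qquad P=\Big\lfloor\frac{Wn_0}{100m}\Big\rfloor.$$

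The assumptions ensure that $n_0\ge1$ and $P=\Omega(Wm/(\gamma^2\ell^5))$.

Draw $G$ by including each worker independently with probability $\varrho=4m/W$. A worker is *retired* once it has taken part in $n_0$ probes. Let $O_t=G_t$ be the members of $G$ that are not retired before task $t$. Tasks are on as long as $t\le\tau$ and $|G_t|\ge m$, and off afterwards.

**Lemma 5 (The hidden set stays hidden).** *Let $R$ be a set of at most $n$ workers that is determined by the transcript of the ideal game. Then*

$$\mathbb E\binom{|R\cap G|}\ell\le\frac{e(\varrho n)^\ell}{\ell!}+e^{-\ell}.$$

*Proof.* Let $\mathbb P_G$ be the law of the transcript given $G$, and fix a set $A$ of $\ell$ workers. Retirement is a function of the transcript. Under $\mathbb P_{G\cup A}$, the log-likelihood ratio with respect to $\mathbb P_G$ is therefore

$$\sum_{\text{probes }t}\big(a_t\zeta_t+a_t^2/2\big).$$

Here $a_t$ is determined before $\zeta_t$ is drawn, and $|a_t|$ is at most $\sqrt\chi$ times the number of unretired workers in $S_t\cap A$. These numbers are at most $\ell$ and sum to at most $\ell n_0$. Thus

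$$\sum_ta_t^2\le\chi\ell^2n_0\le\frac1{8\ell^2}.$$

By the Gaussian martingale tail bound, $\sum_ta_t\zeta_t>1/2$ has probability at most $e^{-\ell^2}$. Hence $\mathbb P_{G\cup A}(E)\le e\,\mathbb P_G(E)+e^{-\ell^2}$ for every event $E$.

Conditioned on $A\subseteq G$, the set $G$ has the law of $G\cup A$. Therefore

$$\mathbb E\binom{|R\cap G|}\ell=\sum_{|A|=\ell}\varrho^\ell\,\mathbb E_G\mathbb P_{G\cup A}(A\subseteq R)\le e\varrho^\ell\binom n\ell+(\varrho W)^\ell e^{-\ell^2}.$$

The last term is at most $e^{-\ell}$. ∎

Apply Lemma 5 with $R=S_t$, taken to be empty for $t>\tau$. Since $\varrho m\le1/25$, we get $\Pr(|S_t\cap G|\ge\ell)\le2e^{-\ell}$.

Next, let $R$ be the set of retired workers, so that $|R|\le mP/n_0\le W/100$. Since $\binom m\ell\ge(m/2)^\ell/\ell!$, Markov's inequality gives

$$\Pr(|R\cap G|\ge m)\le e(2/25)^\ell+e^{-\ell}\le2e^{-\ell}.$$

Also, $\Pr(|G|<2m)\le e^{-m/2}$ by the Chernoff bound.

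A union bound now verifies the condition of Lemma 4. Any $m$ workers of $G_t$ at the last task that is on form a fixed team. By Lemma 3, this team earns at least $\xi_t$ on every task that is on. So $\mathrm{Reg}(T)\ge\sum_t\Delta_t$. Since $L\le m\ell$, (9) applies with $\lambda=O(\ell^6)$, which proves part (a). ∎

### 4. Proof of part (b)

Let $M=\lfloor e^{L/(2m)}\rfloor$, so that $\log M\ge16\ell$. A context is a table $z:[m^2]\times[M]\to\mathcal W$ with independent uniform entries. A policy chooses $m$ rows and one column in each of them, and requests the workers at these entries. Hence $|\Pi|\le(m^2M)^m$ and $\log(2|\Pi|)\le L$.

Draw $\theta\in[M]^{m^2}$ and a set $J$ of $m$ rows, uniformly and independently. Put

$$U_{t,k}=z_t(k,\theta_k),\qquad G_t=\{U_{t,k}:k\le m^2\},\qquad O_t=\{U_{t,k}:k\in J\}.$$

All tasks are on. Given $(\theta,J)$, the pairs $(z_t,f_t)$ are i.i.d., and one fixed policy requests $O_t$ at every task. Set

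$$\nu=\frac{2\chi m}W,\qquad P=\Big\lfloor\frac{\log M}{16\nu}\Big\rfloor=\Omega\Big(\frac{WL}{\gamma^2\ell}\Big).$$

**Lemma 6 (The optimum is never found).** *With probability at least $1-2TWe^{-\ell}$, all $t\le T$ satisfy $|S_t\cap O_t|\le b$.*

*Proof.* Replace $F_{O_t}(S)$ by $1-\beta^{|S|}$ in all assessments. This changes nothing before the first violation, and it makes $J$ independent of $\theta$, the contexts and the teams.

The probability that some worker occurs at least $\ell$ times among $(U_{t,k})_k$ is at most $W(m^2/W)^\ell\le We^{-\ell}$. Otherwise, at most $m\ell$ rows satisfy $U_{t,k}\in S_t$. The set $J$ contains $b$ of these rows with probability at most

$$\binom{m\ell}bm^{-b}\le(e/6)^{6\ell}\le e^{-\ell}.$$

A union bound over $t$ finishes the proof. ∎

It remains to bound $|S_t\cap G_t|$ in the ideal game. Let $\mathcal H_t$ be its transcript up to task $t$, including the contexts. Let $\Lambda_t^k$ be the likelihood ratio of $\mathcal H_t$, given $\theta$, with respect to the game in which row $k$ is omitted from the definition of $G_t$. The law of that reference game does not depend on $\theta_k$.

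Let $\tau'$ be the minimum of $\tau$ and the first time at which some $\Lambda_t^k$ exceeds $M^{1/8}$. Write $D_t$ for the MCSP's decision, which consists of the team and whether it is assessed.

**Lemma 7 (The hidden workers look fresh).** *Let $\Xi\in[0,1]$ be a function of $(\theta,\mathcal H_{t-1})$ that vanishes unless $t\le\tau'$. Let $U'$ consist of $m^2$ uniform workers, independent of each other and of everything else. For every function $\varphi$ with values in $[0,1]$,*

$$\big|\mathbb E[\Xi\varphi(D_t,U_t)]-\mathbb E[\Xi\varphi(D_t,U')]\big|\le\epsilon:=m^2\sqrt W\,M^{-3/8}.$$

*Proof.* Replace the coordinates of $U_t$ by those of $U'$ one at a time. For coordinate $k$, change the law of $\mathcal H_{t-1}$ to that of the reference game. The average over $\theta_k$ then becomes a sum with weights

$$w(\theta_k)=\Xi\,\Lambda^k_{t-1}/M\le M^{-7/8}.$$

These weights are determined by $\mathcal H_{t-1}$ and the other coordinates of $\theta$, so they are independent of $z_t$. After the change of measure, $\varphi$ depends on $\theta_k$ only through $z_t(k,\theta_k)$. The replacement therefore changes the expectation by at most

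$$\sum_{i\in\mathcal W}\mathbb E\Big|\sum_{\theta_k}w(\theta_k)\Big(\mathbf 1\{z_t(k,\theta_k)=i\}-\frac1W\Big)\Big|\le W\sqrt{\frac{M\cdot M^{-7/4}}W}=\sqrt W\,M^{-3/8}.$$

Summing over the $m^2$ coordinates proves the lemma. ∎

Fix $k$, and let $Q_t=\Lambda_t^k(1+\nu)^{-n_t}$, where $n_t$ counts the probes up to task $t$. Only probes change $Q_t$. Given a probe with mean shift $a$, the ratio $\Lambda_t^k/\Lambda_{t-1}^k$ has mean

$$e^{a^2}\le1+2\chi\mathbf 1\{U_{t,k}\in S_t\}.$$

Let $E_t$ be the event that $D_t$ assesses a nonempty small team. Then

$$\mathbb E\big[(Q_t-Q_{t-1})\mathbf 1\{t\le\tau'\}\big]\le\frac{2\chi v}{1+\nu}\,\mathbb E\Big[Q_{t-1}\mathbf 1\{t\le\tau'\}\mathbf 1_{E_t}\Big(\mathbf 1\{U_{t,k}\in S_t\}-\frac mW\Big)\Big].$$

With $U'$ in place of $U_t$, the right side is nonpositive. Lemma 7 with $\Xi=M^{-1/8}Q_{t-1}\mathbf 1\{t\le\tau'\}$ therefore bounds it by $2M^{1/8}\epsilon\le1/T$. Hence $\mathbb EQ_{\tau'}\le2$.

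Since $(1+\nu)^P\le M^{1/16}$, Markov's inequality gives

$$\Pr(\Lambda^k_{\tau'}>M^{1/8})\le2M^{-1/16}\le2e^{-\ell}.$$

Thus $\Pr(\tau'<\tau)\le2m^2e^{-\ell}$.

The number of coordinates of $U'$ that lie in $S_t$ is dominated by a binomial variable with mean $m^3/W\le m/100$. By the Chernoff bound and Lemma 7,

$$\Pr\big(t\le\tau',\ |S_t\cap G_t|>\sigma m\big)\le e^{-m/300}+\epsilon\le2e^{-\ell}.$$

Together with Lemma 6, a union bound verifies the condition of Lemma 4.

Finally, $\mathbb E|O_t|\ge m-m^2/(2W)\ge m-1$. By Lemma 3, the hidden policy earns at least $\bar\xi(1-1/m)$ per task in expectation. The expected regret against it is therefore at least

$$\bar\xi\gamma T/100-\bar\xi T/m\ge\bar\xi\gamma T/200.$$

This holds on average over $(\theta,J)$, and hence for some fixed choice. Applying (9) with $\lambda=O(\ell)$ proves part (b). ∎
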